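\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Kinetic limit of optimal control through random groups\\ and the number of small messages needed to steer opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
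\maketitle

\begin{abstract}
We study the optimal control of $N$ interacting agents by one scalar signal, which at each step reaches a random group of $k$ agents. The cases $k=N$ and $k=2$ correspond to the microscopic and the Boltzmann description of controlled opinion formation introduced by Albi, Herty and Pareschi. For opinions on the real line, bounded Lipschitz data, small individual pushes and a suitably scaled control cost, we prove convergence to a Fokker--Planck control problem as $N\to\infty$ and the interaction strength $\eps$ vanishes, for every growth rate of $k$. If $\eps k\to\rho\in(0,\infty)$ and $k/N$ stays away from one, each drift produced by the control comes with a diffusion of at least $\rho$ times its variance. For large groups and in the absence of spontaneous dynamics, we deduce that the number of small messages needed to turn a distribution $f$ into a distribution $g$ has a sharp threshold at $N\Lambda(f,g)$. The constant $\Lambda$ is twice the least entropy of a Schr\"odinger bridge from $f$ to $g$, and is independent of the group size. For the limit equation without individual noise we also find a strength of polarization above which consensus cannot be enforced.
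\end{abstract}

\section{Introduction}

Kinetic equations are a standard tool in the study of opinion formation \cite{Tos}. Albi, Herty and Pareschi \cite{AHP} proposed to use them also for optimal control. They start from $N$ agents who compromise with each other and who all receive the same scalar signal from an opinion maker. They then solve a one-step control problem for two agents, insert the solution in the collision rule of a Boltzmann equation, and obtain a Fokker--Planck equation in the quasi-invariant limit. The method has since been developed with Bellman, sparse and learned binary feedbacks \cite{ACFK,AFK,ABK}. In these works the limit is taken for a prescribed feedback, which in general is suboptimal.

The construction in \cite{AHP} raises a question about the control problem itself. In the microscopic model the whole population shares one signal, whereas in the Boltzmann model each pair has its own. The two choices lead to different equations. The binary control confines the agents near the target, while the control derived in \cite[Section 5]{AHP} from the full system only translates them. One would like to know what a scalar signal can achieve when it is used in the best possible way, which kinetic equation describes this, and how many signals a given change of opinion requires.

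Our starting point is a family of models that joins the two descriptions. At step $n$ a uniformly random group $S^n$ of $k$ agents meets, where $2\le k\le N$. Its members update their opinions by
\begin{equation}\label{eq:model}
w_i^{n+1}=w_i^n+\frac{\eps}{k-1}\sum_{j\in S^n}P(w_i^n,w_j^n)(w_j^n-w_i^n)+\eps u^n+\sqrt\eps\,D(w_i^n)\Theta_i^n,\qquad i\in S^n,
\end{equation}
and the other agents do not move. Here $P$ is the compromise function and the last term is an individual noise. The opinion maker knows the opinions and the present group, but not the future groups, and selects one number $u^n$.

We determine the limit of the optimal control problem for \eqref{eq:model} as $N\to\infty$ and $\eps\to0$, with no relation between the two rates (Theorem \ref{thm:limit}). Opinions range over $\R$, the data are bounded and Lipschitz, the pushes $\eps u^n$ are bounded by some $\delta$ with $\sqrt\eps\ll\delta\ll1$, and the quadratic control cost has weight proportional to $\eps+1/k$. No convexity or symmetry is required. When $k/N$ stays away from one, the outcome is decided by $\rho=\lim\eps k$. The two Fokker--Planck models of \cite{AHP} have the forms found for $\rho=0$ and $\rho=\infty$. In between, the attainable evolutions are, up to closure, the solutions of
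\begin{equation}\label{eq:FPintro}
\partial_tf+\partial_w\big((\K[f]+a)f\big)=\frac12\partial_w^2\big((D^2+\theta(t))f\big),\qquad \theta(t)\ge\rho\,\Var_{f_t}a(t,\cdot),
\end{equation}
where $\K[f](w)=\int P(w,v)(v-w)f(dv)$. The signal can therefore give each opinion its own drift, at the price of a diffusion that affects everybody.

This description lets us count messages. Suppose that there is no compromise and no noise, that $k/N$ has a limit smaller than one, and that a message moves its group by at most $\delta$, with $k^{-1/2}\ll\delta\ll1$. We prove that $\lambda N$ messages can steer the population from $f$ to $g$ if $\lambda>\Lambda(f,g)$, and that all strategies fail with probability tending to one if $\lambda<\Lambda(f,g)$ (Theorem \ref{thm:count}). The constant $\Lambda$ is given by the Schr\"odinger problem \cite{Leo}, optimized over the mean and the variance of the reference Gaussian kernel.

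Limit theorems for optimal control are well developed when every agent has its own control, see \cite{FS,Lac,Mun}. That setting does not produce the term $\theta$ in \eqref{eq:FPintro}. The mechanism behind this term is known in accelerator physics as stochastic cooling \cite{MPTM,vdM}, where common kicks are applied to samples of a beam. For linear feedback, that literature obtains formal Fokker--Planck equations and a best cooling rate of order $1/N$ per kick. The same rate appears in the randomized Kaczmarz method \cite{SV}.

The closest mathematical result is due to Fiedler, Jackson, Lacker and Niles-Weed \cite{FJLN}. They identify the limit of online balancing of Gaussian vectors by signs as a control problem for Brownian motion with an $L^2$ bound on the drift. Their proof bounds the drift by duality, as we do in Lemma \ref{lem:sample}, and they use entropy and the F\"ollmer drift to estimate the limit from both sides. Their objective is the maximum norm, which our theorems do not cover. Here the agents interact, the groups may be arbitrarily sparse, and the amplitude of the signal is controlled. The last feature makes the diffusion a decision variable, and this is why the entropy bound becomes exact for every pair of distributions.

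The paper proceeds as follows. Section 2 states the microscopic problem and computes the drift and the diffusion generated by an arbitrary signal. Section 3 proves the Fokker--Planck description. The number of messages is determined in Section 4. Section 5 discusses consensus and stationary solutions of \eqref{eq:FPintro}, and Section 6 lists some open questions.

\section{Optimal control through group interactions}

\subsection{The microscopic problem}

Let $\dd(f,g)$ be the supremum of $\int\varphi\,d(f-g)$ over $1$-Lipschitz functions with $|\varphi|\le1$. This distance metrizes weak convergence of probability measures on $\R$. We set
\[
p=\frac kN,\qquad \dt=\eps p,\qquad \gamma=\frac{N-k}{N-1},\qquad \vartheta=\eps+\frac1k .
\]
A meeting takes time $\dt$, so an agent attends on average $1/\eps$ meetings per unit time. Given a horizon $T$, let $M=\lfloor T/\dt\rfloor$ and $n(t)=\lfloor t/\dt\rfloor$. We denote the empirical measure of $w^n$ by $\mu^n$ and put $\mu_t=\mu^{n(t)}$.

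Let $\mathcal F_n$ be the history before meeting $n$, and $\E_n$ the corresponding conditional expectation. The group $S^n$ is independent of $\mathcal F_n$. A \emph{strategy} chooses $u^n\in[-U,U]$ as a function of the history, of $S^n$ and possibly of a new independent random variable. The noises $\Theta_i^n$ are drawn afterwards. By convention $u^M=0$. The opinion maker minimizes
\begin{equation}\label{eq:JN}
J_N=\E\Big[\int_0^TF(\mu_t)\,dt+G(\mu_T)+\frac\nu2\,\dt\sum_{n<M}(u^n)^2\Big].
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(A1)] The functions $K(w,v)=P(w,v)(v-w)$ and $D\ge0$ are bounded and Lipschitz on $\R^2$ and $\R$. The costs $F,G$ are Lipschitz for $\dd$, hence bounded. The $\Theta_i^n$ are independent copies of a bounded variable with mean zero and variance one. The initial opinions are deterministic and $\mu^0\to f_0$ weakly, where $f_0$ is a probability measure.
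\item[(A2)] The weight is $\nu=\kappa\vartheta$ with $\kappa>0$ fixed. As $N\to\infty$,
\[
\eps\to0,\quad \delta:=\eps U\to0,\quad \eps U^2\to\infty,\quad \frac1k\to\chi,\quad p\to p_\infty,\quad \eps k\to\rho\in[0,\infty].
\]
\end{itemize}

The last three limits always exist along a subsequence. Lipschitz data given on $[-1,1]$, including the tracking cost $\frac12(w-w_d)^2$ of \cite{AHP}, have extensions that satisfy (A1). We do not require the opinions to stay in that interval. For $0<\rho\le\infty$ the weight $\nu$ is of order $\eps$, which is the scaling of \cite{AHP}.

The limit will depend on $\chi$ and on
\[
A_N=\frac{\gamma}{1+\eps k}\to A=\frac{1-p_\infty}{1+\rho},\qquad
B_N=\frac{(1-p)\eps k}{1+\eps k}\to B=\frac{(1-p_\infty)\rho}{1+\rho},
\]
with $A=0$ and $B=1-p_\infty$ if $\rho=\infty$. If $\chi>0$, then $k=1/\chi$ for large $N$, and $A=1$, $B=0$. Throughout, $N$ is large enough that $\sqrt\eps\le\delta\le1$.

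\subsection{Drift and diffusion generated by a signal}

For $z\in\mathbb C^N$ write $\av z=N^{-1}\sum_iz_i$, $z^\circ=z-\av z$ and $\|z\|^2=\av|z|^2$. A uniformly random group $S$ is described by the centered vector $q_i=\one_S(i)-p$. Note that $q\cdot z:=\sum_iq_iz_i=\sum_{i\in S}z_i^\circ$.

\begin{lem}\label{lem:sample}
For every $z\in\mathbb C^N$,
\begin{gather}
\E[q_i\;q\cdot z]=\gamma p\,z_i^\circ,\qquad \E|q\cdot z|^2=\gamma k\|z^\circ\|^2,\label{eq:second}\\
\E|q\cdot z|^4\le C\big(k^2\|z^\circ\|^4+k\av|z^\circ|^4\big).\label{eq:fourth}
\end{gather}
If $u$ is a real square integrable random variable and $\alpha_i=\E[uq_i]/p$, then
\begin{equation}\label{eq:bessel}
\av\alpha=0,\qquad \|\alpha\|^2\le\frac\gamma k\Var u .
\end{equation}
\end{lem}

\begin{proof}
Since $\E q_i^2=p(1-p)$ and $\sum_iq_i=0$, symmetry gives $\E q_iq_j=-p(1-p)/(N-1)$ for $i\ne j$. This proves \eqref{eq:second}. The expectation of a convex function of a sum sampled without replacement is at most the one for sampling with replacement \cite[Theorem 4]{Hoe}. Applied to the real and imaginary parts, this gives \eqref{eq:fourth}. Finally,
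\[
k\|\alpha\|^2=\E[(u-\E u)\,q\cdot\alpha]\le(\Var u)^{1/2}(\gamma k)^{1/2}\|\alpha\|. \qedhere
\]
\end{proof}

For a given strategy we define the \emph{effort} and the \emph{individual drifts}
\[
\sigma^n=\vartheta\,\E_n(u^n)^2,\qquad \alpha_i^n=\frac1p\,\E_n[u^nq_i^n].
\]
Put $\sigma_N(t)=\sigma^{n(t)}$ and $\Sigma=\int_0^T\sigma_N\,dt$. The control cost in \eqref{eq:JN} equals $\frac\kappa2\E\Sigma$. By \eqref{eq:bessel},
\begin{equation}\label{eq:budget}
\|\alpha^n\|^2\le\frac\gamma k\Big(\E_n(u^n)^2-(\E_nu^n)^2\Big)\le A_N\sigma^n\le\sigma^n,\qquad \E_n(u^n)^2\le k\sigma^n .
\end{equation}
The signals also translate the whole population, possibly very fast. We remove this translation by setting
\[
c^n=\dt\sum_{l<n}u^l,\qquad x_i^n=w_i^n-c^n .
\]

The next result says that the $x_i^n$ nearly satisfy a Fokker--Planck equation, whatever the strategy. It allows a predictable correction of the drift and a restriction to a subset of the agents, both of which are needed later. We write $b_i^n=\K[\mu^n](w_i^n)$, $D_i^n=D(w_i^n)$ and $e_\xi(y)=e^{\mathrm i\xi y}$. The norm of $H^{-s}(\R)$ is given by $\|R\|_{-s}^2=\int|\langle R,e_\xi\rangle|^2(1+\xi^2)^{-s}d\xi$.

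\begin{prop}\label{prop:cons}
Assume {\rm(A1)} and {\rm(A2)}. Let $I\subset\{1,\dots,N\}$ be deterministic, let $r_i^n$ be $\mathcal F_n$-measurable with $|r_i^n|\le|\alpha_i^n|$, and put $y_i^n=x_i^n-\dt\sum_{l<n}r_i^l$. Define $R^n$ by
\begin{align*}
\langle R^n,\varphi\rangle=\frac1N\sum_{i\in I}\Big\{\varphi(y_i^n)-\varphi(y_i^0)
&-\dt\sum_{l<n}(b_i^l+\alpha_i^l-r_i^l)\varphi'(y_i^l)\\
&-\frac{\dt}2\sum_{l<n}\big((D_i^l)^2+B\sigma^l\big)\varphi''(y_i^l)\Big\}.
\end{align*}
Then, for every $L$, we have $\E\big[\one_{\Sigma\le L}\max_{n\le M}\|R^n\|_{-4}^2\big]\to0$, uniformly in the strategy, in $I$ and in $r$.
\end{prop}

\begin{proof}
We consider one step and omit the index $n$. The increment of $x_i$ is
\[
\Delta_i=\eps uq_i+\one_S(i)\big(\eps\beta_i+\sqrt\eps D_i\Theta_i\big),\qquad \beta_i=\frac1{k-1}\sum_{j\in S}K(w_i,w_j),
\]
and $|\Delta_i|\le C\delta$. Given $i\in S$, the mean of $\beta_i$ is $Nb_i/(N-1)$. Using $q_i^2=p(1-p)+(1-2p)q_i$, we find
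\begin{equation}\label{eq:moments}
\begin{aligned}
\E_n\Delta_i&=\dt\,\big(b_i+\alpha_i+O(1/N)\big),\\
\E_n\Delta_i^2&=\dt\,\big(D_i^2+B_N\sigma+O(\delta)\big)+(1-2p)\eps^2\E_n[u^2q_i].
\end{aligned}
\end{equation}
The last term sums to zero over $i$, so $\E_n\|\Delta\|^2\le C\dt(1+\sigma)$.

Take $\varphi=e_\xi$ and $Q=N^{-1}\sum_{i\in I}(\varphi(y_i+\Delta_i)-\varphi(y_i))$. If $z$ is $\mathcal F_n$-measurable and $\max_i|z_i|\le1$, then $\eps|u|\le\delta$, the Cauchy--Schwarz inequality, Lemma \ref{lem:sample} and \eqref{eq:budget} give
\begin{align}
\frac{\eps^2}{N}\E_n\big[u^2|q\cdot z|\big]&\le\frac{\eps\delta}N\sqrt{k\sigma}\,\sqrt k=\delta\dt\sqrt\sigma,\label{eq:c1}\\
\frac{\eps^2}{N^2}\E_n\big[u^2|q\cdot z|^2\big]&\le C\frac{\eps\delta}{N^2}\sqrt{k\sigma}\,k\le C\delta\dt\sqrt\sigma.\label{eq:c2}
\end{align}
Expand $Q$ to second order. The remainder is at most $C|\xi|^3\delta\|\Delta\|^2$, and \eqref{eq:c1} controls the contribution of the last term in \eqref{eq:moments}. With $\omega=\delta+1/N+|B-B_N|$ we obtain
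\[
\Big|\E_nQ-\frac{\dt}N\sum_{i\in I}\Big((b_i+\alpha_i)\varphi'(y_i)+\frac12(D_i^2+B\sigma)\varphi''(y_i)\Big)\Big|\le C\omega\dt(1+\sigma)(1+|\xi|)^3 .
\]
To bound the fluctuation, expand only to first order:
\[
Q=\frac{\eps u}N\sum_{i\in I}q_i\varphi'(y_i)+\frac{\sqrt\eps}N\sum_{i\in I\cap S}D_i\Theta_i\varphi'(y_i)+O\big(|\xi|\dt+\xi^2\|\Delta\|^2\big).
\]
The first term is controlled by \eqref{eq:c2}. The second has conditional second moment at most $C\xi^2\dt/N$. Since $\|\Delta\|^4\le C\delta^2\|\Delta\|^2$, it follows that
\[
\E_n|Q|^2\le C\omega\dt(1+\sigma)(1+|\xi|)^4.
\]
The correction changes $\varphi(y_i+\Delta_i)$ by $-\dt\,r_i\varphi'(y_i)+O(\xi^2\delta\dt|r_i|)$, because $\dt|r_i|\le\delta$. Moreover $\av|r|\le\sqrt\sigma$.

Now sum over the steps preceding the first $n$ for which $\dt\sum_{l\le n}\sigma^l>L$. This stopping rule is predictable, and has no effect on $\{\Sigma\le L\}$. Doob's inequality gives
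\[
\E\Big[\one_{\Sigma\le L}\max_n|\langle R^n,e_\xi\rangle|^2\Big]\le C_L\,\omega\,(1+|\xi|)^6 .
\]
Integration against $(1+\xi^2)^{-4}d\xi$ concludes the proof.
\end{proof}

\section{Fokker--Planck description of the optimal control problem}

\subsection{The quasi-invariant limit}

Consider a filtered probability space with an initial variable $X_0\sim f_0$ and a two-dimensional Brownian motion $(W^1,W^2)$. A \emph{kinetic control} consists of such a space, a deterministic $\sigma\in L^1(0,T)$ with $\sigma\ge0$, and a progressively measurable process $a$ with $\E\int_0^Ta_t^2dt<\infty$, such that
\begin{equation}\label{eq:constraint}
\Var a_t+\chi\,(\E a_t)^2\le A\,\sigma(t)\qquad\text{for a.e. }t.
\end{equation}
Its trajectory $f_t$ is the law of the solution of
\begin{equation}\label{eq:MKV}
dX_t=\big(\K[f_t](X_t)+a_t\big)dt+D(X_t)\,dW_t^1+\sqrt{B\sigma(t)}\,dW_t^2 ,
\end{equation}
and its cost is
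\[
J=\int_0^TF(f_t)\,dt+G(f_T)+\frac\kappa2\int_0^T\sigma\,dt .
\]
By the usual Lipschitz estimates, \eqref{eq:MKV} has a unique solution. The trajectory depends continuously on $(a,\sigma)\in L^2\times L^1$, uniformly in time. It solves
\begin{equation}\label{eq:FP}
\partial_tf+\partial_w\big((\K[f]+a)f\big)=\frac12\partial_w^2\big((D^2+B\sigma)f\big)
\end{equation}
with $a(t,w)=\E[a_t\mid X_t=w]$, and this field again satisfies \eqref{eq:constraint}. Conversely, by the superposition principle \cite{Tre}, every weakly continuous probability solution of \eqref{eq:FP} and \eqref{eq:constraint} with $a\in L^2(f_t\,dt)$ and $\sigma\in L^1$ comes from a kinetic control. The proofs only use the formulation \eqref{eq:MKV}.

\begin{thm}\label{thm:limit}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] Fix $L,\eta>0$. Outside an event whose probability tends to zero uniformly over all strategies, either $\Sigma>L$, or there is a kinetic control, depending on the outcome, with $\sigma=\sigma_N$ and $\sup_{t\le T}\dd(\mu_t,f_t)\le\eta$.
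\item[\rm(ii)] For every kinetic control there are strategies such that $\sup_{t\le T}\dd(\mu_t,f_t)\to0$ in probability and $\limsup_N\E\Sigma\le\int_0^T\sigma\,dt$.
\item[\rm(iii)] The optimal costs converge, that is, $\inf J_N\to\inf J$.
\end{itemize}
\end{thm}

Part (iii) follows from the other two. Indeed, (ii) gives $\limsup_N\inf J_N\le\inf J$. For the opposite bound, choose $L$ so large that the quantity $\int_0^TF(\mu_t)dt+G(\mu_T)+\kappa\Sigma/2$ exceeds $\inf J$ whenever $\Sigma>L$. This quantity is bounded below, and by (i) it is at least $\inf J-C\eta$ with probability tending to one. We take expectations, and let first $N\to\infty$ and then $\eta\to0$. Parts (i) and (ii) are proved in the next two subsections.

\begin{remark}
Let $p_\infty<1$. If $\rho=0$, the control creates no diffusion, and for fixed $k$ its running cost is $\frac\kappa2(\Var a+(\E a)^2/k)$. Minimizing at one instant the sum of this cost and $\int(w-w_d)a\,df$ gives
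\[
a(w)=-\frac1\kappa\big((w-m)+k(m-w_d)\big),\qquad m=\int w\,df .
\]
For $k=2$ this is, up to a constant factor, the drift $w_d-(w+m)/2$ of \cite[Section 4]{AHP}. If $\rho=\infty$, then $A=0$ and the drift cannot depend on $w$, as in \cite[Section 5]{AHP}. The same happens if $p_\infty=1$. If $0<\rho<\infty$, the substitution $\theta=B\sigma$ gives \eqref{eq:FPintro}.
\end{remark}

\subsection{From strategies to kinetic controls}

The effort may concentrate in time and the translation $c^n$ may oscillate, so the paths $\mu_t$ need not be compact. We therefore construct a kinetic control directly from one realization of the system. Shadowing a realization by a mean-field flow is also the approach of \cite{Mun}, in a different setting. Our construction uses the regularization by conditional expectations that is familiar from the superposition principle \cite{Fig,Tre}, together with the following standard estimate.

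\begin{lem}\label{lem:stab}
Let $\La_t\varphi=b(t,y)\varphi'+\frac12(s(t,y)^2+\theta(t))\varphi''$, where $b,s$ are real and measurable, $|\partial_y^jb|+|\partial_y^js|\le C_j$ for all $j\ge0$, and $\theta\ge0$ satisfies $\int_0^T\theta\,dt\le L$. If a bounded measurable family of signed measures satisfies $m_t=\int_0^t\La_\tau^*m_\tau\,d\tau+R_t$, then
\[
\sup_t\|m_t\|_{-6}\le C\sup_t\|R_t\|_{-4},
\]
where $C$ depends only on $T$, $L$ and the $C_j$.
\end{lem}

\begin{proof}
Norms, scalar products and the adjoint $\dagger$ refer to $H^{-6}$. For a real vector field $V$ with bounded derivatives of all orders, the usual commutator estimate shows that $V+V^\dagger$ is bounded. Hence, for $z\in H^{-4}$, we have $|(z,Vz)|\le C\|z\|^2$ and
\[
(z,V^2z)=-\|Vz\|^2+((V+V^\dagger)z,Vz)\le C\|z\|^2 .
\]
The operator $\La_t^*$ is the sum of $\frac12(s\partial_y)^2$, the nonpositive operator $\frac\theta2\partial_y^2$, a vector field and a multiplication operator. Thus $(z,\La_t^*z)\le C\|z\|^2$. The function $z=m-R$ is absolutely continuous with values in $H^{-3}$, vanishes at $t=0$, and satisfies $\dot z=\La^*z+\La^*R$. Therefore
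\[
\frac d{dt}\|z\|^2\le C\|z\|^2+C(1+\theta)\|z\|\,\|R\|_{-4},
\]
and Gronwall's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(i)]
Fix $\eta\in(0,1)$. It suffices to obtain the distance $C\sqrt\eta+o(1)$ with $C$ independent of $\eta$. All terms $o(1)$ refer to $N\to\infty$ with $L,\eta$ fixed. They are uniform in the strategy, in time, and in the outcomes selected below. We write $n=n(t)$.

\emph{Step 1: selection of the outcome.} Apply Proposition \ref{prop:cons} to all agents, with $r_i^n=\alpha_i^n\one_{|\alpha_i^n|>1/\eta}$. By \eqref{eq:budget},
\begin{equation}\label{eq:trunc}
|\alpha_i^n-r_i^n|\le1/\eta,\qquad \av|r^n|\le\eta\sigma^n,\qquad \av|x^n-y^n|\le\eta\Sigma .
\end{equation}
Define a path with $c(0)=0$ by $\dot c(t)=u^n$ if $\chi=0$, and by $\dot c(t)=\E_nu^n$ if $\chi>0$. In the first case $|c(t)-c^n|\le\delta$. In the second case the difference also contains a martingale, whose predictable quadratic variation is at most $k\dt\Sigma$, and $k\dt\to0$. In both cases \eqref{eq:budget} gives
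\begin{equation}\label{eq:e}
e(t):=A\sigma_N(t)-\chi\dot c(t)^2\ge0,\qquad \|\alpha^n\|^2\le e(t)+o(1)\sigma^n .
\end{equation}
Outside an event of probability $o(1)$, the bound $\Sigma\le L$ therefore implies
\[
\max_n\|R^n\|_{-4}+\sup_t|c(t)-c^{n(t)}|=o(1).
\]
We fix such an outcome with $\Sigma\le L$. From now on all quantities attached to the agents are deterministic, and expectations refer to an auxiliary probability space.

\emph{Step 2: regularization.} Let $\iota$ be uniform on $\{1,\dots,N\}$, and let $Z$ be independent of it, with density proportional to $\exp(-\sqrt{1+z^2})$. Denote by $g_t$ the law of $\tilde Y_t=y_\iota^n+\eta Z$, and define
\begin{gather*}
\tilde b(t,y)=\E[b_\iota^n\mid\tilde Y_t=y],\qquad \tilde\alpha(t,y)=\E[\alpha_\iota^n-r_\iota^n\mid\tilde Y_t=y],\\
\tilde D(t,y)=\E[(D_\iota^n)^2\mid\tilde Y_t=y]^{1/2}.
\end{gather*}
The density $\zeta$ of $\eta Z$ satisfies $|\zeta^{(j)}|\le C_{j,\eta}\zeta$. Hence $\tilde b$, $\tilde\alpha$ and their $y$-derivatives are bounded by constants that depend only on $\eta$, on the order and on the data. The same holds for $\tilde D$, because either $\tilde D(t,\cdot)\equiv0$ or all derivatives of $\log\tilde D$ obey such bounds.

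Let $\La_t\varphi=(\tilde b+\tilde\alpha)\varphi'+\frac12(\tilde D^2+B\sigma_N)\varphi''$. Testing $R^n$ with $\varphi*\zeta$ gives
\[
g_t=f_0*\zeta+\int_0^t\La_\tau^*g_\tau\,d\tau+o(1)\qquad\text{in }H^{-4}.
\]
The incomplete last step is negligible here, since $\dt B\sigma^n\le\delta^2+|B-B_N|L$. Take $X_0,W^1,W^2,Z$ independent and solve
\[
dY_t=(\tilde b+\tilde\alpha)(t,Y_t)\,dt+\tilde D(t,Y_t)\,dW^1_t+\sqrt{B\sigma_N}\,dW_t^2,\qquad Y_0=X_0+\eta Z .
\]
The law $h_t$ of $Y_t$ solves the same linear equation without error. Lemma \ref{lem:stab} yields $\|h_t-g_t\|_{-6}=o(1)$. The laws $h_t$ belong to a fixed tight family, because $\E|Y_t-Y_0|^2\le C_{\eta,L}$. Since both $h_t$ and $g_t$ are probability measures, we conclude that
\begin{equation}\label{eq:hg}
\sup_t\dd(h_t,g_t)=o(1).
\end{equation}

\emph{Step 3: the control.} Let $v(t)=\Var\tilde\alpha(t,Y_t)$. Conditioning does not increase second moments. Thus \eqref{eq:trunc}--\eqref{eq:hg} and $\av\alpha^n=0$ give
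\[
v(t)\le e(t)+o(1)(1+\sigma_N(t)),\qquad |\E\tilde\alpha(t,Y_t)|\le\eta\sigma_N(t)+o(1).
\]
We set
\[
a_t=\dot c(t)+\min\big\{1,\sqrt{e(t)/v(t)}\big\}\big(\tilde\alpha(t,Y_t)-\E\tilde\alpha(t,Y_t)\big),
\]
where the last term is zero if $v(t)=0$. The pair $(a,\sigma_N)$ satisfies \eqref{eq:constraint}, and
\begin{equation}\label{eq:aerr}
\int_0^T\big(\E|a_t-\dot c-\tilde\alpha(t,Y_t)|^2\big)^{1/2}dt\le\int_0^T\big(|\E\tilde\alpha(t,Y_t)|+(\sqrt v-\sqrt e)_+\big)dt\le\eta L+o(1).
\end{equation}

\emph{Step 4: comparison.} Let $X$ solve \eqref{eq:MKV} with this control, and put $\Xi_t=X_t-c(t)-Y_t$. By \eqref{eq:trunc} and \eqref{eq:hg},
\begin{equation}\label{eq:dist}
\dd(f_t,\mu_t)\le(\E\Xi_t^2)^{1/2}+C\eta+o(1).
\end{equation}
Next, \eqref{eq:hg} and the triangle inequality in conditional $L^2$ give
\[
\E|\tilde D(t,Y_t)-D(Y_t+c(t))|^2\le\E|D(x_\iota^n+c^n)-D(\tilde Y_t+c(t))|^2+o(1)\le C\eta+o(1).
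\]
In the last inequality we used \eqref{eq:trunc} and the fact that $D$ is bounded and Lipschitz. In the same way,
\[
\E|\tilde b(t,Y_t)-\K[\mu_t](Y_t+c(t))|^2\le C\eta+o(1).
\]
In the equation for $\Xi$ the terms in $W^2$ cancel, and the control terms cancel up to \eqref{eq:aerr}. Only the Lipschitz constants of $K$ and $D$ enter the remaining terms. Since $|\K[f_t]-\K[\mu_t]|\le C\dd(f_t,\mu_t)$, we get
\[
\E\Xi_t^2\le C\eta+o(1)+C\int_0^t\E\Xi_\tau^2\,d\tau
\]
with $C$ independent of $\eta$. Gronwall's lemma and \eqref{eq:dist} finish the proof.
\end{proof}

\subsection{From kinetic controls to strategies}

The strategies built here have a simple form. On each of finitely many periods every agent carries a fixed score, and the main part of the signal is the centered sum of the scores in the group.

\begin{proof}[Proof of Theorem \ref{thm:limit}(ii)]
\emph{Step 1: reduction to one period.} Divide $[0,T]$ into equal periods. On each period replace $(a,\sigma)$ by its time average over the preceding period, and by zero on the first one. Then replace each value of $a$ by its conditional expectation with respect to a finite partition of its range. Both operations preserve the convex constraint \eqref{eq:constraint} and do not increase $\int\sigma\,dt$. They approximate $(a,\sigma)$ in $L^2\times L^1$. By a diagonal argument it is enough to treat controls of this form.

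By conditioning at the beginning of each period, it is then enough to treat a single period, for arbitrary deterministic initial data with $\mu^0\to f_0$. We may thus assume that $\sigma$ is constant and that $a_t=\bar a+\ell$, where $\bar a\in\R$ and $\ell$ is a centered, finitely valued variable known at time zero.

Choose scores $\ell_i$ in the range of $\ell$ such that the empirical law of $(w_i^0,\ell_i)$ converges to the law of $(X_0,\ell)$. To do so, fix a sequence of pairs whose empirical laws have this limit, and match its first $N$ terms with the agents in increasing order of the first coordinate. Then $\av_i\ell_i\to0$ and $\av_i\ell_i^2\to\Var\ell$, independently of the initial opinions.

\emph{Step 2: the signal.} If $A>0$, put $\sigma'=\sigma-(\Var\ell+\chi\bar a^2)/A\ge0$ and
\[
v^n=\frac1\gamma\sum_iq_i^n\ell_i+\sqrt{\sigma'/\vartheta}\;s^n,
\]
where the $s^n$ are independent fair signs. If $A=0$, then $\ell=0$ and $\chi=0$. In that case we omit the first term and take $\sigma'=\sigma$. When $A>0$, both $1/\gamma$ and $\vartheta k$ are bounded. Lemma \ref{lem:sample} therefore gives in all cases
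\[
\E v^n=0,\qquad \vartheta\,\E(v^n)^2\to\sigma-\chi\bar a^2,\qquad \vartheta^2\,\E(v^n)^4\le C .
\]
Let $\hat v^n$ be obtained by truncating $v^n$ at $\pm U/5$ and subtracting the mean. These variables are independent and identically distributed. Since $\vartheta U^2\to\infty$, we have $\vartheta\,\E(\hat v^n-v^n)^2\to0$. With $m=\lceil\dt^{-1/2}\rceil$ and $\hat v^l=0$ for $l<0$, define
\[
u^n=\bar a+\hat v^n-\frac1m\sum_{l=1}^m\hat v^{n-l}.
\]
For large $N$ we have $|u^n|\le|\bar a|+4U/5\le U$. The last term is $\mathcal F_n$-measurable and has second moment at most $C/(m\vartheta)$. Using $\vartheta\to\chi$, the identity \eqref{eq:second}, and \eqref{eq:bessel} applied to $\hat v^n-v^n$, we obtain, uniformly in $n<M$,
\begin{equation}\label{eq:rec}
\E|\sigma^n-\sigma|\to0,\qquad \av_i|\alpha_i^n-\ell_i|^2\to0 .
\end{equation}
In particular $\E\Sigma\to\sigma T$.

The moving average serves to control the translation. If $Z^n=\dt\sum_{l<n}\hat v^l$, then
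\[
c^n-\bar a\,n\dt=\frac1m\sum_{l=1}^m(Z^n-Z^{n-l}).
\]
By Doob's inequality, the oscillation of $Z$ over $2m$ steps has fourth moment at most $Cm^2\dt^4/\vartheta^2\le C(m\dt)^2$. Summing over $O(1/(m\dt))$ blocks gives $\max_n|c^n-\bar a\,n\dt|\to0$ in probability. Finally, \eqref{eq:moments}, \eqref{eq:rec} and Doob's inequality give $\E\max_n\|x^n-x^0\|^2\le C$.

\emph{Step 3: identification of the limit.} Suppose that, along a subsequence, the event $\sup_t\dd(\mu_t,f_t)>\eta$ has probability at least $\eta>0$. Apply Proposition \ref{prop:cons} with $r=0$ and $L=\sigma T+1$ to each class $I_j=\{i:\ell_i=j\}$. We can select one outcome in this event for each $N$ in such a way that $\max_n\|x^n-x^0\|$ stays bounded, while the errors $\max_n\|R^n\|_{-4}$, $\int|\sigma_N-\sigma|dt$ and $\max_n|c^n-\bar a\,n\dt|$ tend to zero.

For these outcomes the measures $N^{-1}\sum_{i\in I_j}\delta_{x_i^{n(t)}}$ are tight and asymptotically equicontinuous in time. Along a further subsequence they converge uniformly in $t$. Let $f_t^j$ be the translate of the limit by $\bar at$, and $\tilde f_t=\sum_jf_t^j$. Then $\mu_t\to\tilde f_t$ uniformly in $t$, and
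\[
\partial_tf^j+\partial_w\big((\K[\tilde f]+\bar a+j)f^j\big)=\frac12\partial_w^2\big((D^2+B\sigma)f^j\big),\qquad f_0^j=\Prob(X_0\in\cdot\,,\ \ell=j).
\]
A nonnegative solution of a linear Fokker--Planck equation with bounded coefficients and bounded mass is a superposition of solutions of the associated stochastic equation \cite[Theorem 2.6]{Fig}. Here that equation has Lipschitz coefficients, so its solutions are unique. Hence $\tilde f_t$ is the law of the solution of \eqref{eq:MKV} with $\K[\tilde f_t]$ in place of $\K[f_t]$. Uniqueness for \eqref{eq:MKV} gives $\tilde f=f$, a contradiction.
\end{proof}

\section{The number of messages}

\subsection{A sharp threshold}

We now switch off compromise and noise. Each message moves one random group by an amount $z^n$ chosen by the opinion maker:
\begin{equation}\label{eq:pure}
w_i^{n+1}=w_i^n+z^n\one_{S^n}(i),\qquad |z^n|\le\delta .
\end{equation}
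Let $f,g$ be probability measures on $\R$. For $c\in\R$ and $\tau\ge0$, let $R_{c,\tau}$ be the law of $(X,X+c+\sqrt\tau Z)$, where $X\sim f$ and $Z$ is an independent standard Gaussian. Writing $H$ for the relative entropy, we define
\begin{equation}\label{eq:Lambda}
\Lambda(f,g)=2\inf\big\{H(\pi\,|\,R_{c,\tau}):\ c\in\R,\ \tau\ge0,\ \pi\text{ has marginals }f\text{ and }g\big\}\in[0,\infty].
\end{equation}

\begin{thm}\label{thm:count}
Consider \eqref{eq:pure} with $\delta\to0$, $k\delta^2\to\infty$, $k/N\to p_\infty<1$ and $\mu^0\to f$. Let $\lambda>0$ and $M=\lfloor\lambda N\rfloor$.
\begin{itemize}
\item[\rm(i)] If $\lambda>\Lambda(f,g)$, there are strategies for which $\dd(\mu^M,g)\to0$ in probability.
\item[\rm(ii)] If $\lambda<\Lambda(f,g)$, there is $r>0$ such that $\Prob(\dd(\mu^M,g)\le r)\to0$ uniformly over all strategies.
\end{itemize}
\end{thm}

The system \eqref{eq:pure} is \eqref{eq:model} with $K=D=0$, $\eps=1/k$ and $U=k\delta$. Then (A2) holds with $\rho=1$, $\chi=0$ and $A=B>0$, while $\dt=1/N$ and $T=\lambda$. With $\theta=B\sigma$, the kinetic controls are the processes
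\begin{equation}\label{eq:purelimit}
dX_t=a_t\,dt+\sqrt{\theta(t)}\,dW_t,\qquad \Var a_t\le\theta(t),\qquad 0\le t\le\lambda .
\end{equation}
Theorem \ref{thm:count} places no limit on the effort. We first show that a successful run cannot use much of it.

\begin{lem}\label{lem:effort}
Under the assumptions of Theorem \ref{thm:count}, there are $r_0,L>0$ such that
\[
\Prob\big(\dd(\mu^M,g)\le r_0,\ \Sigma>L\big)\to0
\]
uniformly over all strategies.
\end{lem}

\begin{proof}
Choose first $\xi>0$ and then $r_0>0$ so small that $\dd(\mu,g)\le r_0$ implies $1-|\langle\mu,e_\xi\rangle|^2\le\frac34e^{-\lambda-1}$. Let $\phi^n=\langle\mu^n,e_\xi\rangle$, and let $V^n=1-|\phi^n|^2$ be the empirical variance of $e_\xi(w^n)$. Put
\[
s^n=p(1-p)\,|e^{\mathrm i\xi z^n}-1|^2,\qquad \zeta^n=\frac{|q^n\cdot e_\xi(w^n)|}{N\sqrt{p(1-p)}} .
\]
The exact identity $\phi^{n+1}=(1-p+pe^{\mathrm i\xi z^n})\phi^n+(e^{\mathrm i\xi z^n}-1)\,q^n\cdot e_\xi(w^n)/N$ gives
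\begin{equation}\label{eq:char}
|\phi^{n+1}|\le\sqrt{1-s^n}\,|\phi^n|+\sqrt{s^n}\,\zeta^n .
\end{equation}
Let $\omega^n=(\zeta^n)^2/V^n$, with $\omega^n=0$ if $V^n=0$. The Cauchy--Schwarz inequality in \eqref{eq:char} yields $V^{n+1}\ge(1-\omega^n)V^n$, whatever the value of $z^n$. Lemma \ref{lem:sample} and the bound $\av|z^\circ|^4\le N\|z^\circ\|^4$ give
\[
\E_n\omega^n\le\frac1{N-1},\qquad \E_n(\omega^n)^2\le\frac C{Nk}.
\]
Since $k\to\infty$, with probability tending to one we have $\sum_{n<M}\omega^n\le\lambda+\frac12$ and $\sum_{n<M}(\omega^n)^2\le\frac14$. On this event $V^M\ge e^{-\lambda-1}V^n$ for all $n\le M$.

If moreover $\dd(\mu^M,g)\le r_0$, it follows that $|\phi^n|\ge\frac12$ for all $n\le M$. Then \eqref{eq:char} implies
\[
|\phi^{n+1}|\le|\phi^n|-\frac{s^n}4+\frac{s^n}8+2(\zeta^n)^2,
\]
and hence $\sum_ns^n\le8+16(\lambda+1)$. As soon as $\xi\delta\le1$, we have $s^n\ge\frac12\xi^2p(1-p)(z^n)^2$. Thus $\sum_np(1-p)(z^n)^2\le L_0$, where $L_0$ depends only on $\lambda$ and $\xi$.

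The compensator of this last sum is $B_N\Sigma$, and its terms are at most $\delta^2$. Stop when the compensator first exceeds $L_0+1$. Chebyshev's inequality then shows that the probability that the sum is at most $L_0$ while $B_N\Sigma>L_0+1$ is at most $(L_0+2)\delta^2$. Since $B_N\to B>0$, the lemma follows.
\end{proof}

\subsection{Reduction to the Schr\"odinger problem}

We use two classical facts due to F\"ollmer \cite{Fol}. They also follow from \cite{Leh} by conditioning on the initial point.
\begin{itemize}
\item[(F1)] Let $W$ be a Brownian motion, $X_0$ a variable known at time zero, and $\beta$ a progressively measurable process. On $[0,t]$, the law of $(X_0,W+\int_0^\cdot\beta\,ds)$ has relative entropy at most $\frac12\E\int_0^t\beta_s^2ds$ with respect to the law of $(X_0,W)$.
\item[(F2)] If $\tau>0$, $\pi$ has first marginal $f$ and $H(\pi|R_{c,\tau})<\infty$, there are such $X_0,W,\beta$ for which $(X_0,X_0+c+W_\tau+\int_0^\tau\beta\,ds)$ has law $\pi$ and $\frac12\E\int_0^\tau\beta_s^2ds=H(\pi|R_{c,\tau})$.
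\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:count}]
(i) Choose $c,\tau,\pi$ with $2H(\pi|R_{c,\tau})<\lambda$. If $\tau=0$, then $g$ is a translate of $f$, and the control $a=c/\lambda$, $\theta=0$ reaches it. Otherwise take $\beta$ from (F2), and choose $\eta>0$ so that the function
\[
t(s)=\int_0^s(\E\beta_{s'}^2+\eta)\,ds'
\]
satisfies $t(\tau)=\lambda$. Its inverse $s(t)$ is Lipschitz. Put $\theta=\dot s$ and
\[
X_t=X_0+\frac{ct}\lambda+W_{s(t)}+\int_0^{s(t)}\beta\,ds .
\]
The martingale part of $X$ has quadratic variation $\int\theta\,dt$. The drift is $a_t=c/\lambda+\theta(t)\beta_{s(t)}$, and $\Var a_t\le\theta^2\E\beta_{s(t)}^2\le\theta$. Hence $X$ satisfies \eqref{eq:purelimit} and $X_\lambda\sim g$. Theorem \ref{thm:limit}(ii) provides the strategies.

(ii) Consider any solution of \eqref{eq:purelimit}. Put $\beta_t=(a_t-\E a_t)/\sqrt{\theta(t)}$, with $\beta_t=0$ where $\theta(t)=0$, and let $\tilde W=W+\int\beta\,dt$. Then $\E\beta_t^2\le1$ and
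\[
X_\lambda=X_0+c+\int_0^\lambda\sqrt\theta\,d\tilde W,\qquad c=\int_0^\lambda\E a_t\,dt .
\]
Relative entropy does not increase under measurable maps. By (F1), the law of $(X_0,X_\lambda)$ has entropy at most $\lambda/2$ with respect to $R_{c,\tau}$, where $\tau=\int_0^\lambda\theta\,dt$. Thus every kinetic trajectory ends in the set $\mathcal C=\{g':\Lambda(f,g')\le\lambda\}$.

This set is weakly closed. Let $g_j\in\mathcal C$ converge to a probability measure $g'$, and take corresponding $\pi_j,c_j,\tau_j$ with $2H(\pi_j|R_{c_j,\tau_j})\le\lambda+1/j$. The couplings $\pi_j$ are tight, so there is a compact square $Q$ with $\pi_j(Q)\ge\frac12$ for all $j$. The inequality
\[
\pi(Q)\log\frac1{R(Q)}\le H(\pi|R)+\log2
\]
shows that $R_{c_j,\tau_j}(Q)$ is bounded away from zero. This bounds $\tau_j$, and then $c_j$. Passing to a subsequence and using the joint lower semicontinuity of $H$, we get $g'\in\mathcal C$.

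Since $g\notin\mathcal C$, there is $r\in(0,r_0]$ with $\dd(g,\mathcal C)>2r$. Apply Theorem \ref{thm:limit}(i) with $\eta=r$ and with $L$ from Lemma \ref{lem:effort}. With probability tending to one, $\Sigma\le L$ implies $\dd(\mu^M,g)>r$. Lemma \ref{lem:effort} covers the case $\Sigma>L$.
\end{proof}

\begin{remark}
Suppose that $f$ and $g$ have finite variance and finite differential entropy $\hh$, and are not translates of each other. Optimizing over $c$ and $\tau$ in \eqref{eq:Lambda} gives
\[
\Lambda(f,g)=\inf_{X\sim f,\ Y\sim g}\Big\{\log\big(2\pi e\Var(Y-X)\big)-2\,\hh(Y|X)\Big\},
\]
where the couplings have a density. Exchanging $X$ and $Y$ shows that
\[
\Lambda(f,g)=\Lambda(g,f)+2\big(\hh(f)-\hh(g)\big).
\]
Lowering the entropy by one unit therefore takes at least two messages per agent. Equality holds when $f$ is the convolution of $g$ with a Gaussian, since then $\Lambda(g,f)=0$. For Gaussians with variances $s_0^2>s_1^2$ we get $\Lambda=\log(s_0^2/s_1^2)$, which agrees with the classical rate of stochastic cooling.
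\end{remark}

\begin{remark}
The smallness of the pushes cannot be dropped. If $k=N/2$, one push of size one turns $\delta_0$ into $\frac12(\delta_0+\delta_1)$, although $\Lambda=\infty$ for this pair.
\end{remark}

\section{Consensus and stationary solutions}

In this section we study the limit model with $0<\rho<\infty$ and $p_\infty<1$, on the time interval $[0,\infty)$. With $\theta=B\sigma$, the constraint reads $\rho\Var a_t\le\theta(t)$.

\subsection{A critical strength of polarization}

The simulations in \cite{AHP} show a strong binary control overcoming a repulsive interaction. For $\rho>0$ this is possible only up to a critical strength of the repulsion, however large the effort.

\begin{prop}\label{prop:threshold}
Assume {\rm(A1)}, $0<\rho<\infty$ and $p_\infty<1$. Let $D=0$, let $P$ be continuous with $K\in C^1$, and let $f_0$ have finite variance and finite entropy. Fix $w_d\in\R$ and put $\Gamma=-P(w_d,w_d)$.
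\begin{itemize}
\item[\rm(i)] If $2\rho\Gamma>1$, no kinetic control gives $\int(w-w_d)^2df_t\to0$ as $t\to\infty$.
\item[\rm(ii)] If $2\rho\Gamma<1$, and $P$ is symmetric with $P\ge-\Gamma$, a linear feedback makes this integral decay exponentially.
\end{itemize}
\end{prop}

\begin{proof}
(i) Define $\beta$ and $\tilde W$ as in the proof of Theorem \ref{thm:count}(ii). Now $\E\beta_t^2\le1/\rho$, and
\[
dX_t=\big(\K[f_t](X_t)+\E a_t\big)dt+\sqrt\theta\,d\tilde W_t .
\]
We regard the drift in this equation as a given function of time and position. For a fixed noise path, the map $X_0\mapsto X_t$ is a diffeomorphism of $\R$ with derivative $\mathcal J_t=\exp\int_0^t\partial_w\K[f_s](X_s)\,ds$. Let $\psi$ be the Gaussian density with mean $w_d$ and variance one, and set
\[
\Phi=\log\frac{\psi(X_t)\,\mathcal J_t}{f_0(X_0)} .
\]
If $\tilde W$ were a Brownian motion independent of $X_0$, a change of variables would give $\E e^\Phi\le1$. By (F1) and the variational inequality for relative entropy, the actual expectation satisfies $\E\Phi\le t/(2\rho)$. Explicitly,
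\[
\hh(f_0)-\frac12\log(2\pi)-\frac12\int(w-w_d)^2df_t+\int_0^t\!\!\iint\partial_wK(w,v)\,f_s(dw)f_s(dv)\,ds\le\frac t{2\rho}.
\]
If the second moment about $w_d$ tends to zero, the double integral tends to $\partial_wK(w_d,w_d)=\Gamma$. Dividing by $t$ then gives $2\rho\Gamma\le1$.

(ii) Let $m(t)$ and $V(t)$ be the mean and the variance of $f_t$, and choose
\[
a_t=-\frac{X_t-w_d}\rho-\iint K\,df_t\,df_t,\qquad \theta=\frac V\rho .
\]
The constraint holds with equality. The resulting equation is well posed, since its coefficients are Lipschitz in the state and for the quadratic Wasserstein distance. We have $\dot m=-(m-w_d)/\rho$ and, by the symmetry of $P$,
\[
\dot V=-\iint P(w,v)(w-v)^2\,f_t(dw)f_t(dv)-\frac{2V}\rho+\frac V\rho\le\Big(2\Gamma-\frac1\rho\Big)V. \qedhere
\]
\end{proof}

The separating Sznajd-type model of \cite{AHP} has $P(w,v)=-(1-w^2)$. For a smooth extension of this model outside $[-1,1]^2$, part (i) excludes consensus at $w_d\in(-1,1)$ as soon as $2\rho(1-w_d^2)>1$.

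\subsection{Stationary solutions}

The profiles that can be held at rest are also explicit. Let $D$ be smooth and let $f$ be a smooth positive density with finite Fisher information $\mathcal I(f)=\int(f')^2/f\,dw$. Assume that $b=\K[f]-(D^2f)'/(2f)$ belongs to $L^2(f)$. The flux in \eqref{eq:FPintro} vanishes exactly when $a=-b+\theta f'/(2f)$. The constraint then becomes
\[
\Var_fb-\theta\int bf'\,dw+\frac{\theta^2}4\,\mathcal I(f)\le\frac\theta\rho .
\]
Optimizing over $\theta\ge0$, we see that $f$ is a stationary solution with zero flux for some admissible control if and only if
\[
\sqrt{\mathcal I(f)\Var_fb}-\int bf'\,dw\le\frac1\rho .
\]
Since $1/\rho$ is the limit of $1/(N\dt)$, the left-hand side is the number of messages per agent and per unit time that the limit model requires to maintain $f$.

\section{Conclusions}

We have identified the kinetic limit of optimal control by a scalar signal shared within random groups, for all group sizes, under the assumptions (A1) and (A2). The description without additional diffusion, on which Boltzmann-type control rests, holds when the number of messages per agent and per unit time diverges. When that number stays finite and $k/N$ stays away from one, any differentiated action generates noise. This leads to an exact count of the small messages needed to reach a given distribution, and to a limit on the polarization that can be overcome.

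Several questions remain open. Our proofs give no rate of convergence. They do not enforce the constraint $w_i\in[-1,1]$ and do not cover discontinuous bounded confidence kernels. It would also be of interest to know how $\Lambda$ changes when large pushes are allowed, when successive groups are correlated, or when the opinion maker can foresee a number of future groups proportional to $N$.

\end{document}
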